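# Heavy Tails and Self-Normalized Sums: A Short Proof of the Stable Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frederiksen, Matsui and Pedersen (2026) show that the sum and the sum of squares of a strongly mixing, regularly varying time series with infinite variance converge jointly to stable limits. Their heavy-tail-robust tests of predictive ability rest on this result. We give a short proof of the theorem and of the formula for the limit law, under unchanged assumptions. The transform of a block is divided among the observations in proportion to their absolute values, and its limit is then read off from the tail process. One covariance inequality joins adjacent blocks. No earlier limit theorem for sums is used, not even the one for independent variables.

## 1 Introduction

The test of Diebold and Mariano (1995) compares two forecasts through a studentized average of their loss differentials $X_t$. Normal critical values lose their justification when $X_t$ has infinite variance. For that case Frederiksen, Matsui and Pedersen (2026), henceforth FMP, apply subsampling to the statistic

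$$T_n=\frac{\sum_{t=1}^nX_t}{\big(\sum_{t=1}^nX_t^2\big)^{1/2}}.$$

The procedure is justified by their main result (FMP, Theorem 2.6), a joint limit theorem for the numerator and the denominator.

The existing proof has two layers. FMP cut the sample into large and small blocks, delete the small blocks, decouple the large ones, and then restore the full block length. The limit itself is imported from Matsui, Mikosch and Wintenberger (2025b), whose method follows Jakubowski (1993, 1997) and Bartkiewicz et al. (2011). In that method a telescoping sum reduces a long block to the difference of two blocks of fixed length. The stable limit theorem for independent variables is applied to each, the fixed length is sent to infinity, and the result is rewritten in terms of the extremal cluster process. Separate results of Janßen (2019) and Mikosch and Wintenberger (2024, Lemma 9.1.7) ensure that the final formula is well defined.

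This paper replaces both layers and makes three contributions. *First*, an exact averaging identity writes the transform of a block as one expectation taken around time zero. Passing to the limit in this expectation gives the Lévy–Khintchine exponent together with its absolute convergence. The telescoping sum, the stable limits for fixed lengths, and the two auxiliary results are all dispensed with.

*Second*, a single inequality shows that the transforms of adjacent blocks nearly multiply, so nothing has to be deleted or restored.

*Third*, we complete the reduction to zero mean, where the argument of FMP omits a factor $n$; see Remark A.3.

Our argument is most closely related to three pieces of earlier work. (i) Re-centering a sequence at a coordinate chosen in proportion to its size is a standard device of Palm theory. For tail processes it is developed by Janßen (2019) and Planinić (2023). Here it is applied before the limit, to the compensated exponential of a block, with weights that match the anti-clustering condition. (ii) Buriticá, Mikosch and Wintenberger (2023) prove convergence of extreme blocks in $\ell^p$ by a telescoping argument, and describe stable limits through the cluster process in $\ell^1$. Identity (A.6) below is a version of their change of norms. (iii) The $L^2$ estimate behind our covariance inequality is the one FMP use in their Lemma A.3 to restore the block length. We observe that it tolerates an extra bounded factor, which can be the entire remaining sample. We also use the customary separation of large and small values, as in Davis and Hsing (1995).

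Section 2 states the assumptions, the theorem, and the standard facts that we use. Section 3 concludes. The complete proof is in the Appendix.

### Notation

We write $a\wedge b=\min(a,b)$. For $x=(x_t)_{t\in\mathbb Z}$, let $\|x\|_p=(\sum_t|x_t|^p)^{1/p}$ and $B^tx=(x_{s-t})_{s\in\mathbb Z}$. The space $\ell^1$ consists of the real sequences with $\|x\|_1<\infty$. Given $\kappa>0$, the measure $\nu$ on $(0,\infty)$ is $\nu(dy)=\kappa y^{-\kappa-1}dy$, so that $\int h(cy)\,\nu(dy)=c^\kappa\int h(y)\,\nu(dy)$ for $c>0$. Stationarity always means strict stationarity.

## 2 Set-up and limit theory

### 2.1 Set-up

Let $(X_t)_{t\in\mathbb Z}$ be a real-valued stationary process. Its strong mixing coefficients are

$$\alpha_k=\sup\big|\operatorname{cov}\big[g_1(\dots,X_{-1},X_0),\,g_2(X_k,X_{k+1},\dots)\big]\big|,$$

with the supremum over measurable real functions bounded by one in absolute value. The next two assumptions are Assumptions 2 and 3 of FMP.

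**Assumption 1.** The function $x\mapsto\mathbb P(|X_0|>x)$ is regularly varying with index $-\kappa$, where $\kappa\in(0,1)\cup(1,2)$. There is a process $\Theta=(\Theta_t)_{t\in\mathbb Z}$, the spectral tail process, such that for every $h\geqslant0$,

$$\mathbb P\big(|X_0|^{-1}(X_t)_{|t|\leqslant h}\in\cdot\ \big|\ |X_0|>x\big)\xrightarrow{w}\mathbb P\big((\Theta_t)_{|t|\leqslant h}\in\cdot\big),\qquad x\to\infty.\tag{2.1}$$

In particular $|\Theta_0|=1$. Choose $a_n$ with $n\mathbb P(|X_0|>a_n)\to1$ and, suppressing $n$ in the notation, put

$$V_t=X_t/a_n,\qquad w_t=|V_t|\wedge1.$$

**Assumption 2.** There are integers $\ell_n,r_n\to\infty$ with $\ell_n=o(r_n)$ and $r_n=o(n)$ such that

$$\eta_k:=\limsup_{n\to\infty}\,n\sum_{t=k}^{r_n}\mathbb E[w_0w_t]\to0,\qquad k\to\infty,\tag{2.2}$$

and

$$\frac n{r_n}\,\alpha_{\ell_n}\to0,\qquad n\to\infty.\tag{2.3}$$

### 2.2 Limit theory for partial sums

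For $u\in\mathbb R$, complex $\lambda$ with $\Re\lambda\geqslant0$, and $x\in\ell^1$, define

$$F_{u,\lambda}(x)=\exp\Big(iu\sum_tx_t-\lambda\sum_tx_t^2\Big)-1-iu\,\mathbf 1(\kappa>1)\sum_tx_t.$$

**Theorem 2.1 (FMP, Theorem 2.6 and equation (2.14)).** *Suppose that Assumptions 1–2 hold. Let $\mu=\mathbb E[X_0]$ if $\kappa>1$ and $\mu=0$ if $\kappa<1$. Then*

$$a_n^{-1}\Big(\sum_{t=1}^n(X_t-\mu),\ \Big(\sum_{t=1}^n(X_t-\mu)^2\Big)^{1/2}\Big)\xrightarrow{d}(\xi_\kappa,\zeta_{\kappa/2}),\qquad n\to\infty.\tag{2.4}$$

*Here $\xi_\kappa$ is $\kappa$-stable, $\zeta_{\kappa/2}>0$ almost surely, and $\zeta_{\kappa/2}^2$ is $\kappa/2$-stable.*

*Moreover, $\|\Theta\|_1$ and $\|\Theta\|_\kappa$ are almost surely finite. For $u\in\mathbb R$ and $\lambda\geqslant0$,*

$$\mathbb E\big[e^{iu\xi_\kappa-\lambda\zeta_{\kappa/2}^2}\big]=e^{\psi(u,\lambda)},\qquad \psi(u,\lambda):=\int_0^\infty\mathbb E\Big[\frac{F_{u,\lambda}(y\Theta)}{\|\Theta\|_1}\Big]\nu(dy),\tag{2.5}$$

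*and, with the extremal cluster process $Q=\Theta/\|\Theta\|_\kappa$,*

$$\psi(u,\lambda)=\int_0^\infty\mathbb E\big[F_{u,\lambda}(yQ)\big]\,\nu(dy).\tag{2.6}$$

*Both integrands are integrable with respect to $\mathbb P\otimes\nu$.*

When $\mu=0$, the continuous mapping theorem gives $T_n\xrightarrow{d}\xi_\kappa/\zeta_{\kappa/2}$.

**Remark 2.2.** Stable laws here include the point mass at zero. By (2.6), $\xi_\kappa$ has this law if $\sum_tQ_t=0$ almost surely.

**Remark 2.3.** The proof applies unchanged to vector-valued $X_t$. Read $|\cdot|$ as the Euclidean norm, $ux_t$ as an inner product, and $x_t^2$ as $|x_t|^2$. This gives the multivariate theorem that FMP use for testing superior predictive ability.

### 2.3 Standard results used in the proof

Apart from Lévy's continuity theorem, we use the following four facts. None concerns partial sums, and none involves Assumption 2.

**(S1) Tail process** (Basrak and Segers, 2009, Corollary 3.2). Let $Y$ be independent of $\Theta$, with $\mathbb P(Y>y)=y^{-\kappa}$ for $y\geqslant1$. Given regular variation of the tail of $|X_0|$, condition (2.1) is equivalent to the following: for each $h$, the law of $x^{-1}(X_t)_{|t|\leqslant h}$ given $|X_0|>x$ converges weakly to that of $Y(\Theta_t)_{|t|\leqslant h}$.

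**(S2) Karamata's theorem** (Bingham, Goldie and Teugels, 1989, Section 1.6). For $\varepsilon>0$,

$$n\mathbb E\big[|V_0|^p\mathbf 1(|V_0|>\varepsilon)\big]\to\frac{\kappa\varepsilon^{p-\kappa}}{\kappa-p}\quad(0\leqslant p<\kappa),\qquad n\mathbb E\big[|V_0|^p\mathbf 1(|V_0|\leqslant\varepsilon)\big]\to\frac{\kappa\varepsilon^{p-\kappa}}{p-\kappa}\quad(p>\kappa).$$

**(S3) Approximation** (Billingsley, 1999, Theorem 3.2). In a separable metric space with metric $\rho$, suppose that $R_n^{(k)}\xrightarrow{d}R^{(k)}$ as $n\to\infty$ for each $k$, and that $R^{(k)}\xrightarrow{d}R$ as $k\to\infty$. If $\lim_k\limsup_n\mathbb E[\rho(R_n,R_n^{(k)})\wedge1]=0$, then $R_n\xrightarrow{d}R$.

**(S4) Time-change formula** (Basrak and Segers, 2009, Theorem 3.1; Planinić and Soulier, 2018). If $f:\mathbb R^{\mathbb Z}\to[0,\infty]$ is measurable and $f(cx)=f(x)$ for all $c>0$, then

$$\mathbb E\big[f(B^t\Theta)\mathbf 1(\Theta_{-t}\neq0)\big]=\mathbb E\big[f(\Theta)|\Theta_t|^\kappa\big],\qquad t\in\mathbb Z.$$

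Fact (S4) serves only to rewrite (2.5) as (2.6).

## 3 Conclusion

The limit theorem behind heavy-tail-robust tests of predictive ability follows from an averaging identity within a block and a covariance inequality between blocks. With weights proportional to absolute values, the contribution of distant observations is bounded by the very sum in the anti-clustering condition (2.2). The theorem itself is due to FMP, building on Matsui et al. (2025b). The latter paper also treats maxima and other power sums, which we have not considered.

## Appendix A: Proof of Theorem 2.1

By Lemma A.2 below we may assume that $\mu=0$. Fix $u\in\mathbb R$ and $\lambda\in\mathbb C$ with $\Re\lambda\geqslant0$, write $F=F_{u,\lambda}$ and $\psi=\psi(u,\lambda)$, and set

$$Z_t=\exp(iuV_t-\lambda V_t^2),\qquad\phi_n(j)=\mathbb E[Z_1\cdots Z_j].$$

Note that $|Z_t|\leqslant1$. The theorem rests on two relations. The first concerns one block: for any integers $j_n\to\infty$ with $j_n\leqslant r_n$,

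$$\phi_n(j_n)=1+\frac{j_n}{n}\big(\psi+o(1)\big).\tag{A.1}$$

The second concerns adjacent blocks: for $j\geqslant1$ and $m\geqslant\ell\geqslant1$,

$$\big|\phi_n(j+m)-\phi_n(j)\phi_n(m)\big|\leqslant4\alpha_\ell+2\sqrt{|1-\phi_n(j)|\,|1-\phi_n(\ell)|}.\tag{A.2}$$

*Proof of (A.1).* Give coordinate zero its proportional share of $F$:

$$G(x)=\frac{|x_0|}{\|x\|_1}F(x),\qquad G(0)=0.$$

Let $b=(V_s\mathbf 1(1\leqslant s\leqslant j_n))_{s\in\mathbb Z}$. Since $F$ is shift invariant and $F(0)=0$, we have $F(b)=\sum_{t=1}^{j_n}G(B^{-t}b)$. Also $\mathbb E[F(b)]=\phi_n(j_n)-1$, because $\mathbb E[V_t]=0$ when $\kappa>1$. Take $U_n$ uniform on $\{1,\dots,j_n\}$ and independent of the process. Stationarity then gives the averaging identity

$$\phi_n(j_n)-1=j_n\,\mathbb E[G(W_n)],\qquad W_n:=\big(V_s\mathbf 1(1\leqslant s+U_n\leqslant j_n)\big)_{s\in\mathbb Z}.\tag{A.3}$$

For $\Re z\leqslant0$ one has $|e^z-1|\leqslant|z|\wedge2$ and $|e^z-1-z|\leqslant|z|^2/2$. Using $\sum_tx_t^2\leqslant\|x\|_1^2$, and treating $\|x\|_1\leqslant1$ and $\|x\|_1>1$ separately, we obtain $|F(x)|\leqslant C(\|x\|_1\wedge1)$ if $\kappa<1$ and $|F(x)|\leqslant C\|x\|_1(\|x\|_1\wedge1)$ if $\kappa>1$. One constant $C$ serves for all $(u,\lambda)$ in a bounded set. Hence

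$$|G|\leqslant CM,\qquad M(x):=\begin{cases}|x_0|\wedge1,&\kappa<1,\\ |x_0|\,(\|x\|_1\wedge1),&\kappa>1.\end{cases}\tag{A.4}$$

In particular $G$ is continuous at $0$, and so on all of $\ell^1$. Lemma A.1 below shows that $\Theta\in\ell^1$ almost surely and that

$$n\,\mathbb E[G(W_n)]\to\int_0^\infty\mathbb E[G(y\Theta)]\,\nu(dy).$$

The limit equals $\psi$, since $G(y\Theta)=F(y\Theta)/\|\Theta\|_1$. This proves (A.1). The lemma also shows that $M(y\Theta)$ is $\mathbb P\otimes\nu$-integrable. Therefore the integral defining $\psi$ converges absolutely, and $\psi$ is continuous in $(u,\lambda)$ by dominated convergence.

*Proof of (A.2).* Put $A=Z_{1-j}\cdots Z_0$, $D=Z_1\cdots Z_\ell$ and $R=Z_{\ell+1}\cdots Z_m$, with $R=1$ if $m=\ell$. By stationarity,

$$\phi_n(j+m)-\phi_n(j)\phi_n(m)=\mathbb E\big[(A-\mathbb EA)R\big]+\mathbb E\big[(A-\mathbb EA)(D-1)R\big].$$

Splitting $A$ and $R$ into real and imaginary parts bounds the first term by $4\alpha_\ell$ in modulus. Since $|A|\leqslant1$,

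$$\mathbb E|A-\mathbb EA|^2\leqslant\mathbb E|A-1|^2\leqslant2-2\Re\,\mathbb EA\leqslant2|1-\phi_n(j)|,$$

and likewise $\mathbb E|D-1|^2\leqslant2|1-\phi_n(\ell)|$. As $|R|\leqslant1$, the Cauchy–Schwarz inequality bounds the second term as required.

*Proof of (2.4) and (2.5).* Let $k_n=\lceil n/r_n\rceil$. Write $n$ as a sum of $k_n$ integers $j_{n,i}$, each equal to $\lfloor n/k_n\rfloor$ or $\lceil n/k_n\rceil$. Both values are at most $r_n$ and asymptotic to $r_n$, so they eventually exceed $\ell_n$. Split off one block at a time using (A.2) with $\ell=\ell_n$. Since $|\phi_n|\leqslant1$, the errors add up, and (A.1) and (2.3) give

$$\Big|\phi_n(n)-\prod_{i=1}^{k_n}\phi_n(j_{n,i})\Big|\leqslant4k_n\alpha_{\ell_n}+k_n\,O\Big(\frac{\sqrt{r_n\ell_n}}{n}\Big)=o(1)+O\big(\sqrt{\ell_n/r_n}\big)\to0.$$

By (A.1), applied to the two block lengths, each factor is $1+(\psi+o(1))/k_n$ uniformly in $i$. Consequently,

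$$\phi_n(n)\to e^{\psi(u,\lambda)}.\tag{A.5}$$

For $\lambda=-iv$ with $v$ real, $\phi_n(n)$ is the characteristic function of $(\sum_{t=1}^nV_t,\sum_{t=1}^nV_t^2)$ at $(u,v)$. As $\psi$ is continuous, Lévy's theorem gives a limit in distribution on $\mathbb R\times[0,\infty)$. Call it $(\xi_\kappa,\zeta_{\kappa/2}^2)$, with $\zeta_{\kappa/2}\geqslant0$. Taking square roots gives (2.4). For $\lambda\geqslant0$ the function $(s,q)\mapsto e^{ius-\lambda q}$ is bounded and continuous on $\mathbb R\times[0,\infty)$, so (A.5) also gives (2.5).

Since $F_{cu,c^2\lambda}(x)=F_{u,\lambda}(cx)$, the scaling of $\nu$ yields $\psi(cu,c^2\lambda)=c^\kappa\psi(u,\lambda)$ for $c>0$. With $\lambda=0$ this says that $\xi_\kappa$ is strictly $\kappa$-stable. With $u=0$ it gives

$$\mathbb E\big[e^{-\lambda\zeta_{\kappa/2}^2}\big]=\exp\big(\psi(0,1)\lambda^{\kappa/2}\big),\qquad\lambda\geqslant0.$$

Here $\psi(0,1)<0$, because $F_{0,1}(y\Theta)\leqslant e^{-y^2}-1<0$. Thus $\zeta_{\kappa/2}^2$ is $\kappa/2$-stable, and letting $\lambda\to\infty$ shows that $\mathbb P(\zeta_{\kappa/2}=0)=0$.

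*Proof of (2.6).* Let $g:\ell^1\setminus\{0\}\to[0,\infty]$ be measurable and invariant under shifts and positive scalings. Apply (S4) to $f(x)=g(x)|x_0|/\|x\|_1$, extended by zero outside $\ell^1\setminus\{0\}$, and sum over $t$:

$$\mathbb E[g(\Theta)]=\sum_t\mathbb E\Big[g(\Theta)\frac{|\Theta_{-t}|}{\|\Theta\|_1}\Big]=\mathbb E\Big[g(\Theta)\frac{\|\Theta\|_\kappa^\kappa}{\|\Theta\|_1}\Big].\tag{A.6}$$

The choice $g=1$ shows that $\|\Theta\|_\kappa<\infty$ almost surely. Now let $H$ be the positive or negative part of $\Re F$ or $\Im F$, and take

$$g(x)=\int_0^\infty H\big(yx/\|x\|_\kappa\big)\,\nu(dy)=\|x\|_\kappa^{-\kappa}\int_0^\infty H(yx)\,\nu(dy),$$

with $g(x)=0$ if $\|x\|_\kappa=\infty$. Then (A.6) becomes

$$\int_0^\infty\mathbb E[H(yQ)]\,\nu(dy)=\int_0^\infty\mathbb E\Big[\frac{H(y\Theta)}{\|\Theta\|_1}\Big]\nu(dy)<\infty.$$

Combining the four choices of $H$ proves (2.6), with absolute convergence. $\square$

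**Lemma A.1.** *Suppose that Assumption 1 and (2.2) hold. Let $W_n$ and $M$ be as in (A.3) and (A.4), with $j_n\to\infty$ and $j_n\leqslant r_n$. Then $\Theta\in\ell^1$ almost surely and $\int_0^\infty\mathbb E[M(y\Theta)]\,\nu(dy)<\infty$. For every continuous $G:\ell^1\to\mathbb C$ with $|G|\leqslant CM$,*

$$n\,\mathbb E[G(W_n)]\to\int_0^\infty\mathbb E[G(y\Theta)]\,\nu(dy).$$

**Proof of Lemma A.1.** The sequence $W_n$ has zeroth coordinate $V_0$ and vanishes outside $[-r_n,r_n]$. Fix $\varepsilon\in(0,1]$.

*Large values.* On $\{|V_0|>\varepsilon\}$ we have $w_0\geqslant\varepsilon$. Moreover $n\mathbb P(|V_0|>\varepsilon)\to\varepsilon^{-\kappa}$ and $\mathbb E[w_0w_{-t}]=\mathbb E[w_0w_t]$. Hence

$$\limsup_{n\to\infty}\mathbb E\Big[\sum_{k\leqslant|t|\leqslant r_n}w_t\ \Big|\ |V_0|>\varepsilon\Big]\leqslant2\varepsilon^{\kappa-1}\eta_k.\tag{A.7}$$

Take $\varepsilon=1$ and apply (S1) to finitely many terms at a time. This gives $\sum_{|t|\geqslant k}\mathbb E[|Y\Theta_t|\wedge1]\leqslant2\eta_k$, which is finite for large $k$. So $\Theta\in\ell^1$ almost surely.

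Return to general $\varepsilon$, condition on $|V_0|>\varepsilon$, and let $\pi_k$ set the coordinates with $|t|\geqslant k$ to zero. The random window in (A.3) contains $\{|t|<k\}$ with probability tending to one, so $\pi_kW_n\xrightarrow{d}\pi_k(\varepsilon Y\Theta)$ by (S1). As $k\to\infty$, $\pi_k(\varepsilon Y\Theta)\to\varepsilon Y\Theta$ in $\ell^1$ almost surely. Finally,

$$\|W_n-\pi_kW_n\|_1\wedge1\leqslant\sum_{k\leqslant|t|\leqslant r_n}w_t.$$

By (A.7) and (S3), $W_n\xrightarrow{d}\varepsilon Y\Theta$ in $\ell^1$ under the conditional laws.

Under these laws the variables $G(W_n)$ are uniformly integrable. For $\kappa<1$ they are bounded. For $\kappa>1$ they are dominated by $C|V_0|$, whose conditional moment of a fixed order $p\in(1,\kappa)$ stays bounded by (S2). Therefore

$$n\mathbb E\big[G(W_n)\mathbf 1(|V_0|>\varepsilon)\big]\to\varepsilon^{-\kappa}\mathbb E[G(\varepsilon Y\Theta)]=\int_\varepsilon^\infty\mathbb E[G(y\Theta)]\,\nu(dy),\tag{A.8}$$

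and the limit is finite.

*Small values.* Let

$$\Delta(\varepsilon)=\limsup_{n\to\infty}n\mathbb E\big[M(W_n)\mathbf 1(|V_0|\leqslant\varepsilon)\big].$$

If $\kappa<1$, then $\Delta(\varepsilon)=\kappa\varepsilon^{1-\kappa}/(1-\kappa)$ by (S2). If $\kappa>1$, then $M(W_n)\leqslant\sum_{|t|\leqslant r_n}w_0w_t$ on $\{|V_0|\leqslant\varepsilon\}$. For each $t$, the Cauchy–Schwarz inequality and (S2) give

$$n\mathbb E\big[w_0w_t\mathbf 1(|V_0|\leqslant\varepsilon)\big]\leqslant\Big(n\mathbb E\big[V_0^2\mathbf 1(|V_0|\leqslant\varepsilon)\big]\cdot n\mathbb E[w_0^2]\Big)^{1/2}\to c\,\varepsilon^{1-\kappa/2},$$

where $c=\sqrt{2\kappa}/(2-\kappa)$. Use this for $|t|<k$ and (2.2) for $|t|\geqslant k$ to get

$$\Delta(\varepsilon)\leqslant2kc\,\varepsilon^{1-\kappa/2}+2\eta_k\qquad\text{for every }k\geqslant1.$$

In both cases $\Delta(1)<\infty$, and $\Delta(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

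*Conclusion.* Apply (A.8) with $G=M$ at the levels $\varepsilon$ and $1$, and subtract. This gives $\int_\varepsilon^1\mathbb E[M(y\Theta)]\,\nu(dy)\leqslant\Delta(1)$ for every $\varepsilon$, so $M(y\Theta)$ is $\mathbb P\otimes\nu$-integrable. For general $G$, (A.8) yields

$$\limsup_{n\to\infty}\Big|n\mathbb E[G(W_n)]-\int_\varepsilon^\infty\mathbb E[G(y\Theta)]\,\nu(dy)\Big|\leqslant C\Delta(\varepsilon).$$

Let $\varepsilon\downarrow0$. $\square$

**Lemma A.2.** *If Assumptions 1–2 hold with $\kappa>1$, then they hold for $(X_t-\mu)_{t\in\mathbb Z}$ with the same $\kappa$, $\Theta$, $a_n$, $r_n$ and $\ell_n$.*

**Proof of Lemma A.2.** The mixing coefficients are unchanged. The events $\{|X_0|>x\}$ and $\{|X_0-\mu|>x\}$ differ only within $\{x-|\mu|<|X_0|\leqslant x+|\mu|\}$, which has probability $o(\mathbb P(|X_0|>x))$ by regular variation. So the two tails are asymptotically equivalent, and the two conditional probabilities differ by $o(1)$ in total variation. Since $\mu/x\to0$, (S1) shows that $\Theta$ is unchanged.

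It remains to check (2.2) for $\tilde w_t=|(X_t-\mu)/a_n|\wedge1$. From $\tilde w_t\leqslant w_t+|\mu|/a_n$ and $\mathbb E[w_t]\leqslant\mathbb E|X_0|/a_n$ we get

$$\mathbb E[\tilde w_0\tilde w_t]\leqslant\mathbb E[w_0w_t]+Ka_n^{-2},\qquad K=2|\mu|\,\mathbb E|X_0|+\mu^2.$$

Let $\delta=\mathbb E[|X_0|\wedge1]>0$. The sequence $(\alpha_t)$ is non-increasing, so by (2.3) there is a $k_0$ with $\alpha_t\leqslant\delta^2/2$ for $t\geqslant k_0$. For such $t$, and $n$ so large that $a_n\geqslant1$,

$$a_n^2\,\mathbb E[w_0w_t]\geqslant\mathbb E\big[(|X_0|\wedge1)(|X_t|\wedge1)\big]\geqslant\delta^2-\alpha_t\geqslant\delta^2/2.\tag{A.9}$$

Hence $\mathbb E[\tilde w_0\tilde w_t]\leqslant(1+2K/\delta^2)\,\mathbb E[w_0w_t]$, and (2.2) carries over. $\square$

**Remark A.3.** In Appendix A of FMP, the anti-clustering sum for the centered process is displayed and estimated without the factor $n$ that appears in (2.2). With that factor restored, their estimate needs $nr_n/a_n^2\to0$. This is not among their hypotheses, but it follows from (2.2) and (A.9), so their theorem holds as stated.

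**Remark A.4.** The formulas of FMP for the scale and skewness of $\xi_\kappa$ use $\mathbb E\|Q\|_1^\kappa<\infty$, which is usually quoted as a separate result; see Matsui et al. (2025a, Remark 2.2). Here it is a by-product. For $\kappa<1$ we have $\|Q\|_1\leqslant\|Q\|_\kappa=1$. For $\kappa>1$, (A.6) with $g(x)=\|x\|_1^\kappa/\|x\|_\kappa^\kappa$ gives $\mathbb E\|Q\|_1^\kappa=\mathbb E\|\Theta\|_1^{\kappa-1}$. By the scaling of $\nu$, this is a constant multiple of $\int_0^\infty\mathbb E[M(y\Theta)]\,\nu(dy)$, which is finite by Lemma A.1.
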